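\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[english]{babel}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\def\Rep#1{R^{#1}}
\def\Cod#1{C^{#1}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\icx}{\le_{\mathrm{icx}}}

\title{At equal redundancy, MDS coding is never worse than replication for mean completion times on exponential servers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many coded jobs must a dispatcher send to be sure of doing as well as replication? Batches of $n$ jobs arrive at $k$ first-come first-served servers with i.i.d.\ exponential service times. A batch is sent to distinct random servers, either as $d$ copies of each job or as $n+m$ jobs of a Maximum Distance Separable (MDS) code, and redundant jobs are removed at once. Duffy and Shneer showed that, as $k\to\infty$, $n+d$ coded jobs give a lighter far tail of the batch completion time than $nd$ copies.

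We compare the two strategies for finite $k$. If $nd\le n+m\le k$, then for Poisson arrivals at any load below one, the stationary batch completion time under MDS is at most that under replication in the increasing convex order. It is also non-increasing in $m$ in that order. The threshold is exact: if $n+m<nd$, replication has the smaller mean in large, heavily loaded systems. For arbitrary arrival times and an empty start, we further show that MDS stochastically minimizes the backlog among all linear codes sent to the same random servers, even codes chosen with knowledge of the queues.
\end{abstract}

\section{Introduction}

A dispatcher that inspects a few random queues and uses the shortest does far better than one that assigns jobs blindly \cite{Mitz,VDK}. When no queue can be inspected, redundancy has a similar effect. Under {\bf replication-d}, a job is copied to $d$ random servers, and the first copy to finish cancels the others \cite{Gardner}. Under {\bf MDS} coding, a batch of $n$ jobs is turned into $n+m$ linear combinations, any $n$ of which determine the batch, and the first $n$ to finish cancel the rest.

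Duffy and Shneer \cite{DS} compared these strategies as the number of servers tends to infinity, under an independence assumption that was later proved by Shneer and Stolyar \cite{SS}. They found that the tail of the batch completion time decays faster under MDS once $m\ge d$. That leaves open whether coding is better in a system of a given size, and whether it is better on average.

To see where the difficulty lies, give both strategies the same $nd$ servers. Suppose that the server holding copy $l$ of job $i$ would finish at time $T_{i,l}$. Then
\[
\text{the $n$-th smallest of the } T_{i,l}\ \le\ \max_{i\le n}\ \min_{l\le d}T_{i,l},
\]
so a single batch facing given queues prefers MDS. But the code also changes the queues that later batches face, and here the better code can do harm. Take two batches of $n=2$ jobs and three servers whose service opportunities occur in the order $1,2,3,3$. If both batches are MDS coded on all three servers, the first uses servers $1$ and $2$, and the second is left incomplete. If they are sent uncoded to $\{1,3\}$ and $\{2,3\}$, both finish. The obvious sample-path comparison therefore fails.

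In this paper we show that the comparison holds in distribution. Throughout, servers are first-come first-served, service times are i.i.d.\ exponential, the jobs of a batch go to distinct random servers, and removal is immediate and free. Let $\Cod{n,m}$ and $\Rep{n,d}$ be the stationary batch completion times under MDS and replication, with Poisson arrivals at load $\lambda<1$. Write $X\icx Y$ if $Eh(X)\le Eh(Y)$ for all increasing convex $h$. Our main result is that, for every number of servers large enough to hold the codes,
\begin{equation}\label{eq:main}
\Cod{n,m+1}\icx\Cod{n,m},\qquad\text{and}\qquad \Cod{n,m}\icx\Rep{n,d}\quad\text{if } n+m\ge nd .
\end{equation}
In particular, the means and all higher moments are ordered. If $n+m<nd$, the order of the means is reversed in large systems at high load. Thus $n+d$ coded jobs suffice for the far tail in the limit, but exactly $nd$ are needed to match the mean of replication at all loads and sizes.

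The method also shows that, for arbitrary arrival times and an empty start, no linear code sent to the same servers can improve on the backlog distribution of MDS. This remains true if the rival dispatcher sees all the queues. For general linear codes we compare backlogs and in-order completion times only. We do not know whether \eqref{eq:main} extends to them.

The closest earlier comparisons are the following. Li, Ramamoorthy and Srikant \cite{LRS} showed that coding beats replication in mean delay at equal redundancy, in the mean-field limit of a storage system that routes to short queues. Huang et al.\ \cite{Huang} studied the gain from coding when requests wait in a shared queue. For finite systems with separate queues, Shah, Lee and Ramchandran \cite{SLR} proved that sending coded jobs to \emph{all} exponential servers minimizes mean delay, and asked what happens when a request can use only some of them. Shah, Bouillard and Baccelli \cite{SBB} proved that workload-aware policies beat \emph{uncoded} random assignment in the increasing convex order. For $n=1$ the finite system is exactly solvable \cite{Gardner}. For $n\ge2$ we know of no earlier finite-system ordering of two strategies that both send redundant jobs to a random part of the servers.

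Section \ref{sec:model} sets out the model. Section \ref{sec:linear} develops an exchange argument and applies it to backlogs. Section \ref{sec:equal} proves \eqref{eq:main}, and Section \ref{sec:less} shows that the threshold $nd$ cannot be lowered.

\section{The model in detail}\label{sec:model}

There are $k$ first-come first-served servers with unlimited buffers, initially empty. Batches of $n$ jobs arrive at arbitrary fixed times $0\le a_1\le a_2\le\cdots$, with ties queued in index order. Random arrival times that are independent of everything else are covered by conditioning. All service times are independent and exponential with rate $1$.

A \emph{placement} of a batch gives each server a vector in $\mathbb F^n$, where $\mathbb F$ is a sufficiently large field. The vector lists the coefficients of the coded job sent to that server, and is zero if no job is sent. For a set $S$ of servers, $\rk(S)$ is the dimension of the span of their vectors. A coded job, waiting or in service, is removed as soon as its vector lies in the span of the served jobs of its batch.

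A \emph{code} of length $N\le k$ is a list of $N$ vectors that span $\mathbb F^n$. A batch that uses the code assigns them to $N$ distinct servers uniformly at random, independently of everything else. In an MDS code, $N=n+m$ and any $n$ of the vectors are independent. In replication-$d$, $N=nd$ and each unit vector appears $d$ times. Both strategies thus have the same dispatcher, and two jobs of one batch never share a server.

The \emph{deficit} $\Delta_j(t)$ of batch $j$ is $n$ minus the number of its jobs served by time $t$. The batch is complete when its deficit is zero, and its \emph{completion time} is measured from its arrival. For $t\ge a_J$, the backlog and the number of incomplete batches among the first $J$ are
\[
Q_J(t)=\sum_{j\le J}\Delta_j(t),\qquad L_J(t)=\sum_{j\le J}\mathbf 1\{\Delta_j(t)>0\}.
\]
By Poisson arrivals at load $\lambda$ we mean that batches arrive at rate $\lambda k/n$.

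\section{MDS vs other linear codes}\label{sec:linear}

Fix a code, and let $\rk_j$ be the rank function of its random placement for batch $j$. A \emph{rival} dispatcher gives batch $j$ any placement whose rank function satisfies $\rk_j'(S)\le\rk_j(S)$ for all $S$. Its choice may depend on $\rk_1,\dots,\rk_j$, on the history of the system up to that arrival, and on independent randomness, but not on future service.

\begin{theorem}\label{thm:backlog}
For every code and rival, all arrival times, every $J$ and every $t\ge a_J$, the backlog $Q_J(t)$ is stochastically no larger under the code than under the rival. Hence the same is true of the time by which the first $J$ batches are all complete.
\end{theorem}

For an MDS code placed on a set $A$ we have $\rk(S)=\min(n,|S\cap A|)$, so every placement on $A$ is open to the rival. This includes all codes of length at most $n+m$. It also includes sending the $n$ uncoded jobs to the $n$ shortest queues in $A$.

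The theorem also gives stability. One rival to any code keeps $n$ independent vectors and drops the others. With Poisson arrivals at load $\lambda<1$, each of its queues is M/M/1. So under any code the expected number of incomplete batches never exceeds $k\lambda/(1-\lambda)$. The Markov chain that lists the incomplete batches and their states is therefore positive recurrent, and the stationary completion time has finite mean.

We prepare the proof with four lemmas. Treating service opportunities as items to be matched with jobs is an idea from first-come first-served matching models \cite{AKRW}. Changing a policy for one arrival at a time is also classical, see e.g.\ \cite{Foss}. The work lies in finding properties of the future cost that survive the passage of a coded batch.

\medskip
{\bf Words.} Give each server an independent rate-$1$ Poisson process of \emph{ticks}. A tick serves the job at the head of that queue, if there is one. We identify a tick with its time and call its server its \emph{letter}. A \emph{word} $\omega$ is a finite set of ticks, at distinct positive times, with their letters. It has $D(\omega)$ distinct letters. A \emph{record} is a tick whose letter has not occurred earlier in the word. We write $\omega-Y$ for the word with the ticks in $Y$ deleted, $\omega_{>a}$ for the part after time $a$, and $\omega^{q\to p}$ for the word in which tick $q$ has been moved to an unoccupied time $p$.

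Given a placement, read $\omega$ in time order. Let $I(\omega)$ be the set of ticks at which the rank of the letters read so far increases. These ticks are records. We say that the batch \emph{takes} $I(\omega)$ and \emph{leaves} $\omega-I(\omega)$.

A tick serves the oldest batch that still has a job at its server. So, for a fixed $t$, the system can be run one batch at a time. If $\omega_1$ consists of all ticks in $(a_1,t]$ and $I_j$ refers to the placement of batch $j$, then
\begin{equation}\label{eq:recursion}
\Delta_j(t)=n-|I_j(\omega_j)|,\qquad \omega_{j+1}=\bigl(\omega_j-I_j(\omega_j)\bigr)_{>a_{j+1}} .
\end{equation}
The first lemma records standard facts about greedy bases.

\begin{lemma}\label{lem:greedy}
Fix a placement and let $I=I(\omega)$.
\begin{enumerate}
\item[(i)] If $y\notin I$, then $I(\omega-y)=I$. If $y\in I$, then $I(\omega-y)$ is $I-y$, or $I-y+y'$ for some $y'>y$. Thus deleting a tick either lowers the rank by one and does not change the word left, or keeps the rank and deletes one tick from the word left.
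\item[(ii)] Let $q$ be a record and $p<q$ an unoccupied time. Then either $I(\omega^{q\to p})=I$ and $q\notin I$, or $I(\omega^{q\to p})=I-y+p$ for some $y\in I$ with $p<y\le q$. If $y<q$, then $q\notin I$.
\end{enumerate}
\end{lemma}

\begin{proof}
In each part, one of the two words has an extra occurrence of a letter $e$, at time $y$ in (i) and at time $p$ in (ii). Compare the ranks of the letters read up to time $u$ in the two words. They agree before the extra occurrence. From then on they differ by one, until the vector of $e$ lies in the span of the letters read in the other word, and afterwards they agree again. The cases listed correspond to this happening at once, at a later tick, or never. In (ii) it happens at $q$ at the latest.
\end{proof}

{\bf Templates.} An \emph{$s$-template} is a random word with fixed tick times and the following form. The ticks at times up to $s$ carry fixed letters. Each later tick either carries a fixed letter different from all earlier fixed letters, or is a \emph{blank}. The letters of the blanks are independent, and each is uniform on the set of fixed letters that occur before it, which must be non-empty. The records of a template are not random. Neither is $D(\omega)$, nor $I(\omega)$ for a given placement.

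A word with independent uniform letters is a mixture of $0$-templates, as one sees by conditioning on its records and their letters. For $s<s'$, an $s$-template is a mixture of $s'$-templates, by conditioning on the letters up to $s'$.

\begin{lemma}\label{lem:template}
Let $\omega$ be an $s$-template, and let each tick in $Y$ be a record or have time at most $s$. Then $\omega-Y$ is a mixture of $s$-templates, in which the remaining records of $\omega$ are still records. The same holds for $\omega_{>a}$.
\end{lemma}

\begin{proof}
Deleting other ticks never destroys a record, so it is enough to delete one tick $y$. Let $e$ be its letter. If $e$ has another occurrence at a time up to $s$, then $\omega-y$ is an $s$-template. Otherwise, condition on the next tick with letter $e$, or on there being none. The blanks in between become uniform on the earlier fixed letters other than $e$, that next tick becomes a record, and later blanks are unaffected. The result is an $s$-template. For $\omega_{>a}$, repeatedly delete the first tick, which is always a record.
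\end{proof}

By \eqref{eq:recursion}, if the batches before $j$ use codes, then $\omega_j$ is a mixture of $0$-templates.

\medskip
{\bf Regular costs.} Fix a \emph{reference code}. For $|S|=D$ let $r(D)=E[n-\rk(S)]$, the mean deficit of a batch that reads a word with $D$ letters. Fix numbers $0\le\kappa(0)\le\dots\le\kappa(k)$ and a function $c$ such that
\begin{equation}\label{eq:kappa}
c(D-1)-c(D)=\kappa(D)\bigl(r(D-1)-r(D)\bigr),\qquad 1\le D\le k .
\end{equation}
Theorem \ref{thm:backlog} needs only $c=\kappa=0$. The general case is used in Section \ref{sec:equal}.

Let $f(x,\omega)$ be a function of an integer $x\ge0$ and a word. Call it \emph{regular} if it is non-decreasing in $x$, is invariant under permutations of the letters, and has the following properties for every $x$.
\begin{enumerate}
\item[(A)] For every word $\omega$ and each of its ticks $y$,
\[
f(x,\omega)\le f(x,\omega-y)\le f(x+1,\omega)+\kappa(D(\omega)).
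\]
\item[(B)] If $\omega$ is a $p$-template with a tick at $p$ and a record $q>p$, then
\[
Ef(x,\omega-p)\le Ef(x,\omega-q).
\]
\item[(C)] If $\omega$ is a $p$-template with no tick at $p>0$ and with a record $q>p$, then
\[
Ef(x,\omega)\le Ef(x,\omega^{q\to p}).
\]
\end{enumerate}
Here $f$ should be thought of as the cost to come, and $x$ as the deficit so far. Property (B) says that, on average, it is better to use up an early tick than a later record. The example in the introduction shows that this can fail for an individual word.

\begin{lemma}\label{lem:regular}
If $f$ is regular, then so are $(x,\omega)\mapsto f(x,\omega_{>a})$, for every $a$, and
\[
(Tf)(x,\omega)=c(D(\omega))+Ef\bigl(x+n-|I(\omega)|,\ \omega-I(\omega)\bigr),
\]
where the expectation is over a random placement of the reference code.
\end{lemma}

\begin{proof}
Monotonicity in $x$ is clear in both cases. So is invariance, because the law of the placement is invariant under permutations of the servers.

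Consider $f(x,\omega_{>a})$. Property (A) follows from that of $f$, since $\kappa$ is non-negative and non-decreasing. If $a<p$, then (B) and (C) follow from Lemma \ref{lem:template}. If $a\ge p$, then in both (B) and (C) the truncated word on the left is $\omega_{>a}$ and the one on the right is $(\omega-q)_{>a}$, so (A) applies.

Now put $v=Tf$, $D=D(\omega)$ and $I=I(\omega)$. Let $\mathcal E_y$ be the event that deleting $y$ lowers the rank. For a fixed word, $P(\mathcal E_y)=r(D(\omega-y))-r(D)$, and $D(\omega-y)$ is $D$ or $D-1$. Hence \eqref{eq:kappa} gives
\begin{equation}\label{eq:credit}
c(D(\omega-y))-c(D)=\kappa(D)P(\mathcal E_y).
\end{equation}

\emph{Property (A).} The first inequality follows from \eqref{eq:credit}, Lemma \ref{lem:greedy}(i) and the monotonicity properties of $f$. For the second, compare the $f$-terms in $v(x,\omega-y)$ and $v(x+1,\omega)$. On $\mathcal E_y$ they are equal. Off $\mathcal E_y$ the former exceeds the latter by at most $\kappa(D)$, by (A) for $f$. Adding \eqref{eq:credit} gives a total difference of at most $\kappa(D)$.

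\emph{Property (C).} The two words have the same set of letters, so only the words left can differ. Fix the placement and use Lemma \ref{lem:greedy}(ii). In its first case the words left are $\omega-I$ and $(\omega-I)^{q\to p}$, and we apply Lemma \ref{lem:template} and (C) for $f$. If $y=q$, the words left are equal. If $y<q$, they are $\omega'-y$ and $\omega'-q$, where $\omega'=\omega-(I-y)$. This is a mixture of $y$-templates with records $y$ and $q$, so (B) for $f$ applies.

\emph{Property (B), when $p$ is not a record.} Then $D(\omega-p)=D$. Fix the placement. Since $p\notin I$, a batch reading $\omega-p$ takes $I$ and leaves $(\omega-I)-p$.

If $q\notin I$, a batch reading $\omega-q$ also takes $I$, and leaves $(\omega-I)-q$. Lemma \ref{lem:template} and (B) for $f$ order the expected $f$-terms as required.

If $q\in I$, condition on the next tick with the letter of $q$, or on there being none. Then $\omega-q$ is a $p$-template, and $I(\omega-q)$ is not random. Suppose that it equals $I-q+q'$. The ranks then agree, and the word left is $(\omega-I)-q'$. As $\omega-I$ is a mixture of $p$-templates with record $q'>p$, property (B) for $f$ applies again. Otherwise $\mathcal E_q$ occurs: the deficit is larger by one, and the word left is $\omega-I$. By (A) for $f$, the $f$-term for $\omega-p$ then exceeds that for $\omega-q$ by at most $\kappa(D)$.

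Averaging over the placement and the template, the $f$-term for $\omega-p$ exceeds that for $\omega-q$ by at most $\kappa(D)P(\mathcal E_q)$. By \eqref{eq:credit}, the $c$-terms differ by exactly this amount in the other direction.

\emph{Property (B), when $p$ is a record.} Let $e$ and $e'$ be the letters of $p$ and $q$. First condition on the next occurrence of $e$ being at a given tick $p'<q$. Then $\omega-p$ is a $p$-template with record $p'$, and $(\omega-p)^{p'\to p}=\omega-p'$. Also, $\omega$ is a mixture of $p'$-templates in which $p'$ is not a record. Property (C) for $v$ and the previous case give
\[
Ev(x,\omega-p)\le Ev(x,\omega-p')\le Ev(x,\omega-q).
\]
Finally, condition on $e$ not occurring between $p$ and $q$. Let $\omega^*$ be $\omega-p$ with $e$ and $e'$ interchanged. It is a mixture of $p$-templates in which $q$ is a record with letter $e$. The words $(\omega^*)^{q\to p}$ and $\omega-q$ agree before $q$. They also have the same law, because every blank after $q$ is uniform on a set containing both $e$ and $e'$, and no fixed letter after $q$ is $e$ or $e'$. By invariance and (C) for $v$,
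\[
Ev(x,\omega-p)=Ev(x,\omega^*)\le Ev\bigl(x,(\omega^*)^{q\to p}\bigr)=Ev(x,\omega-q).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:step}
Let $f$ be regular and let $\omega$ be a $0$-template with $D$ letters. Suppose that two placements with $\rk'\le\rk$ take $I'$ and $I$ respectively, and put $\delta=|I|-|I'|$. Then
\[
Ef(x,\omega-I)\le Ef(x+\delta,\omega-I')+\delta\kappa(D).
\]
\end{lemma}

\begin{proof}
Write $I=\{y_1<y_2<\cdots\}$ and $I'=\{y_1'<\dots<y_l'\}$. Since $\rk'\le\rk$, we have $y_i\le y_i'$ for $i\le l$. Start from $I'$ and replace $y_i'$ by $y_i$ for $i=1,\dots,l$ in turn. Each step that changes the set exchanges a deleted record for an earlier undeleted one. By Lemma \ref{lem:template} and (B), it does not increase the expectation. Then delete the remaining $\delta$ ticks of $I$, using the second inequality in (A) for each.
\end{proof}

{\bf Proof of Theorem \ref{thm:backlog}.} Take the given code as the reference, with $c=\kappa=0$. For a non-decreasing function $\Psi$, put $f_{J+1}(x,\omega)=\Psi(x)$ and
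\begin{equation}\label{eq:value}
f_j(x,\omega)=(Tf_{j+1})(x,\omega_{>a_j}),\qquad j\le J .
\end{equation}
These functions are regular by Lemma \ref{lem:regular}. By \eqref{eq:recursion}, $f_{j+1}(x,\omega)$ is the expectation of $\Psi(Q_J(t))$ when the first $j$ batches have total deficit $x$ and leave $\omega$, and the later batches use the code.

Let system $j$ follow the rival for the first $j$ batches and use the code afterwards. We compare systems $j-1$ and $j$. Condition on the ticks up to time $a_j$, on the placements of the first $j$ batches under both dispatchers, and on the tick times in $(a_j,t]$. The letters of these later ticks are still independent and uniform, so they form a mixture of $0$-templates.

Batches $1,\dots,j-1$ read this word in turn, each starting from the span that it has reached by time $a_j$. Each takes only records, and the template determines which. By Lemma \ref{lem:template}, after further conditioning, $\omega_j$ is a $0$-template and the total deficit $x$ of these batches is a constant. Lemma \ref{lem:step} gives
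\[
Ef_{j+1}(x+n-|I|,\ \omega_j-I)\le Ef_{j+1}(x+n-|I'|,\ \omega_j-I').
\]
So $E\Psi(Q_J(t))$ is no larger in system $j-1$ than in system $j$, and hence no larger in system $0$ than in system $J$. The last claim follows because the first $J$ batches are complete at time $t$ exactly when $Q_J(t)=0$. \qed

\section{MDS vs replication-d with equal redundancy}\label{sec:equal}

A smaller backlog could be spread over more batches, so Theorem \ref{thm:backlog} does not by itself order batch completion times. The next theorem does.

\begin{theorem}\label{thm:main}
For all arrival times, every $J$ and every $t\ge a_J$:
\begin{enumerate}
\item[(a)] if $n+m+1\le k$, then $EL_J(t)$ is no larger under MDS with $n+m+1$ jobs than under MDS with $n+m$ jobs;
\item[(b)] if $nd\le n+m\le k$, then $EL_J(t)$ is no larger under MDS with $n+m$ jobs than under replication-$d$.
\end{enumerate}
For Poisson arrivals at any load $\lambda<1$, the stationary batch completion times satisfy $\Cod{n,m+1}\icx\Cod{n,m}$ in case (a), and $\Cod{n,m}\icx\Rep{n,d}$ in case (b).
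\end{theorem}

The idea is to put a price on ticks. A better code completes its own batch more often, but it takes more ticks from later batches. Property (A) bounds the harm done by each extra tick by $\kappa(D)$, and we check that the batch's own gain covers this. For a code, let $\varphi(D)=P(\rk(S)<n)$ with $|S|=D$.

\begin{lemma}\label{lem:criterion}
Suppose that two codes, with functions $r,\varphi$ and $r',\varphi'$, can be placed jointly so that $\rk'\le\rk$. Suppose that one of them, taken as the reference code with $c$ equal to its own function $\varphi$ or $\varphi'$, satisfies \eqref{eq:kappa} for a non-negative, non-decreasing $\kappa$. If
\begin{equation}\label{eq:criterion}
\varphi'(D)-\varphi(D)\ge\kappa(D)\bigl(r'(D)-r(D)\bigr),\qquad 1\le D\le k,
\end{equation}
then $EL_J(t)$ is no larger under the unprimed code than under the primed one.
\end{lemma}

\begin{proof}
Define $f_j$ by \eqref{eq:value} with $f_{J+1}=0$. These functions are regular and do not depend on $x$. The value $f_{j+1}(\omega)$ is the expected number of incomplete batches among $j+1,\dots,J$ when they use the reference code and batch $j$ leaves $\omega$.

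Let the batches before $j$ use the other code, and those after $j$ the reference code. Condition so that $\omega_j$ is a $0$-template, with $D$ letters. Switching batch $j$ from the primed to the unprimed code does not affect earlier batches. By Lemma \ref{lem:step}, it changes the expected number of incomplete batches by at most
\[
\varphi(D)-\varphi'(D)+\kappa(D)\bigl(r'(D)-r(D)\bigr).
\]
This is zero if $D=0$, and at most zero otherwise by \eqref{eq:criterion}. Chaining these comparisons over $j=1,\dots,J$ proves the claim.
\end{proof}

For replication, \eqref{eq:criterion} rests on a correlation inequality. Let a set of $K$ elements contain $g\ge1$ disjoint groups of size $d\ge2$. Call a subset \emph{full} if it meets every group, and \emph{redundant} if it contains two members of one group. If elements were sampled independently, these properties would be positively correlated by Harris's inequality \cite{Harris}. For samples of fixed size that can fail, but one element of slack restores it.

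\begin{lemma}\label{lem:correlation}
Let $S_D$ be a uniformly random subset of size $D$. For $1\le D\le K$,
\[
P(S_D\text{ is full and redundant})\ge P(S_{D-1}\text{ is full})\,P(S_D\text{ is redundant}).
\]
\end{lemma}

\begin{proof}
The union of the groups has $\beta(i)=\binom{gd}{i}$ subsets of size $i$. Let $\alpha(i)$ of them be full and $\sigma(i)$ of them be non-redundant, and put $w(i)=\binom{K-gd}{D-i}$. These numbers are zero outside their natural ranges. We have $\alpha(i)=0$ for $i<g$ and $\alpha(g)=d^g$. A full set is redundant exactly when it has more than $g$ elements in the groups. After multiplication by $\binom KD\binom K{D-1}$, the claim becomes
\[
\sum_{i>g}\sum_j w(i)w(j)\bigl[\alpha(i)\beta(j-1)-\alpha(i-1)\beta(j)+\alpha(i-1)\sigma(j)\bigr]\ge0 .
\]
Fix $i+j$. As $w$ is log-concave, $w(i)w(j)$ is a non-increasing function of $|i-j|$. It is therefore a non-negative combination of indicators of intervals $l\le i\le u$ with $l+u=i+j$. It suffices to show that the bracket has a non-negative sum over $i_0\le i\le u$, where $i_0=\max(l,g+1)\le u$ and $j=l+u-i$. Its first two terms telescope to
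\[
\alpha(u)\beta(l-1)-\alpha(i_0-1)\beta(l+u-i_0).
\]
If $i_0=l$, this is non-negative, because the proportion $\alpha(i)/\beta(i)$ of full sets is non-decreasing for $0\le i\le gd$.

Otherwise $i_0=g+1$. With $M=l+u-g-1$, we must show that
\begin{equation}\label{eq:count}
d^g\beta(M)\le\alpha(u)\beta(l-1)+\sum_{j=l}^{M}\alpha(M+g-j)\sigma(j).
\end{equation}
The left side counts pairs $(X,Y)$ of subsets of the union, in which $X$ has one element of each group and $|Y|=M$. Classify these pairs by the numbers $t_1,\dots,t_g$ of elements of $Y$ in the groups. For each class, fix integers $0\le x_i\le(t_i-1)^+$ with sum
\[
x=\min\Bigl(u-g,\ \sum_i(t_i-1)^+\Bigr).
\]
Associate with it the class of pairs $(X',Y')$ that have $1+x_i$ and $t_i-x_i$ elements of group $i$. Distinct classes have distinct images, since each $t_i$ can be recovered. The image is at least as large as the original class, because log-concavity gives
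\[
\binom d1\binom d{t_i}\le\binom d{1+x_i}\binom d{t_i-x_i}.
\]
The set $X'$ is full and has size $g+x$. If $x=u-g$, then $|X'|=u$ and $|Y'|=l-1$, so the image is counted by the first term on the right of \eqref{eq:count}. If $x<u-g$, then $Y'$ is non-redundant and has size $j=M-x\ge l$, so the image is counted by the sum.
\end{proof}

{\bf Proof of Theorem \ref{thm:main}.} We apply Lemma \ref{lem:criterion} twice, with $\kappa(0)=0$.

\emph{Part (a).} The reference is the MDS code of length $N=n+m+1$, and the primed code omits its last job. Given that a particular job is placed in a set $S$ of size $D$, the number $Y$ of other jobs in $S$ has the law
\[
P(Y=y)=\binom{N-1}{y}\binom{k-N}{D-1-y}\Big/\binom{k-1}{D-1}.
\]
That job raises the rank if $Y\le n-1$, and raises it to $n$ if $Y=n-1$. Hence
\begin{align*}
r(D-1)-r(D)&=\tfrac Nk P(Y\le n-1), & \varphi(D-1)-\varphi(D)&=\tfrac Nk P(Y=n-1),\\
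r'(D)-r(D)&=\tfrac Dk P(Y\le n-1), & \varphi'(D)-\varphi(D)&=\tfrac Dk P(Y=n-1).
\end{align*}
Put $\kappa(D)=P(Y=n-1\mid Y\le n-1)$ for $D\le k-N+n$. For larger $D$ the conditioning event is impossible, and we put $\kappa(D)=1$. Then \eqref{eq:kappa} holds, and \eqref{eq:criterion} holds with equality.

It remains to check that $\kappa$ is non-decreasing. It vanishes for $D<n$. For $n\le D\le k-N+n$ and $y<n-1$, the ratio $\binom{k-N}{D-1-y}/\binom{k-N}{D-n}$ is non-increasing in $D$ by log-concavity, and therefore so is $1/\kappa(D)$.

\emph{Part (b).} By (a) we may take $n+m=nd$. We may also take $n,d\ge2$, since otherwise the two codes have the same rank function. Place both on the same servers. Replication is now both the primed code and the reference. By symmetry we may fix the placement and let $S$ be a uniformly random set of size $D$. Call the $d$ servers that hold the copies of one job a group.

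Given that $S$ misses a particular group, it is distributed as $S_D$ in Lemma \ref{lem:correlation}, with $K=k-d$ and $g=n-1$. Put
\[
\kappa(D)=P(S_{D-1}\text{ is full})\quad\text{for }D\le K+1,\qquad \kappa(D)=1\quad\text{for }D>K+1 .
\]
This is non-decreasing. In a random ordering of the servers, the $D$-th raises the rank when it is the first of its group. Given this, it raises the rank to $n$ with probability $\kappa(D)$. So \eqref{eq:kappa} holds for replication.

If $D>K$, both sides of \eqref{eq:criterion} vanish, so let $D\le K$. The deficit under replication is the number of groups that $S$ misses, and it has mean $r'(D)$. It equals the deficit under MDS unless $S$ is redundant. Summing over the missed group gives
\[
r'(D)-r(D)\le r'(D)\,P(S_D\text{ is redundant}).
\]
If $S$ is redundant and misses exactly one group, then it holds at least $n$ jobs. In that case MDS completes and replication does not, so
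\[
\varphi'(D)-\varphi(D)\ge r'(D)\,P(S_D\text{ is full and redundant}).
\]
Lemma \ref{lem:correlation} now gives \eqref{eq:criterion}.

\emph{Stationarity.} For any of these codes, let $C_s$ be the completion time of a batch that arrives at time $s$, in the Poisson system started empty. A batch is unaffected by later ones. Hence the expected number of batches that arrive in $[0,s]$ and are incomplete at time $s+t$ is
\[
\frac{\lambda k}{n}\int_0^s P(C_{s-u}>t+u)\,du .
\]
Parts (a) and (b) order these quantities, by conditioning on the arrival times. By Lemma \ref{lem:greedy}(i), adding earlier batches only deletes ticks from the word that a batch reads. So $C_s$ increases stochastically to the stationary completion time $C$. By monotone convergence, the integral tends to $E(C-t)^+$ as $s\to\infty$. These expectations are thus ordered for all $t\ge0$, which is equivalent to the increasing convex order. \qed

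\section{MDS vs replication-d with less redundancy}\label{sec:less}

We use one known limit. For $n=1$, $d\ge2$ and Poisson arrivals at load $\mu<1$,
\begin{equation}\label{eq:known}
\lim_{k\to\infty}P(\Rep{1,d}>t)=\bigl(\mu+(1-\mu)e^{(d-1)t}\bigr)^{-d/(d-1)} .
\end{equation}
The formula is derived in \cite[Section 5]{Gardner} from asymptotic independence of the queues, which is proved in \cite[Corollary 2]{SS}.

\begin{theorem}\label{thm:sharp}
Let arrivals be Poisson at load $\lambda<1$. For $m\ge1$ and every $k\ge n+m$,
\begin{equation}\label{eq:lower}
E\Cod{n,m}\ge\frac nm\Bigl(\log\frac{m}{(n+m)(1-\lambda)}-1\Bigr),
\end{equation}
while for $d\ge2$,
\begin{equation}\label{eq:upper}
\limsup_{k\to\infty}E\Rep{n,d}\le\frac1{d-1}\log\frac1{1-\lambda}+\frac nd .
\end{equation}
Consequently, for $n\ge1$, $d\ge2$ and $m\ge0$, the inequality $E\Cod{n,m}\le E\Rep{n,d}$ holds for all $\lambda<1$ and all $k\ge\max(n+m,nd)$ if and only if $n+m\ge nd$. If $n+m<nd$, it fails for every $\lambda$ close enough to $1$, once $k$ is large enough.
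\end{theorem}

This does not conflict with \cite{DS}, which concerns $t\to\infty$ at a fixed load. With $m=d$, MDS has the lighter limiting tail. Its mean, however, is at least $n(d-1)/d-o(1)$ times that of replication, as first $k\to\infty$ and then $\lambda\to1$.

The leading constants are those found by Hellemans and Van Houdt \cite{HVH} in mean-field models. They obtained $n/m$ for sending $n$ jobs to the least loaded of $n+m$ servers, and $1/(d-1)$ for replicating single jobs. We need bounds for coded and replicated batches, and prove them directly.

\medskip
{\bf Proof of Theorem \ref{thm:sharp}.} \emph{The lower bound.} Consider the stationary MDS system. Call a tick after time $0$ \emph{spare} if it does not serve a batch that arrived before $0$. Let $G(t)$ be the probability that a given server has a spare tick by time $t$. Its first spare tick is a stopping time, and all its later ticks are spare. So it has on average $G(t)+\int_0^tG(u)\,du$ spare ticks in $(0,t]$.

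Let $\rho(u)$ be the mean deficit of a batch at age $u$. Over all servers, the mean number of ticks in $(0,t]$ that are not spare is
\[
\frac{\lambda k}{n}\int_0^\infty\bigl(\rho(u)-\rho(u+t)\bigr)du=\frac{\lambda k}{n}\int_0^t\rho(u)\,du .
\]
A batch arriving at time $0$ is served only by spare ticks, so
\begin{equation}\label{eq:spare}
nP(\Cod{n,m}\le u)\le n-\rho(u)\le(n+m)G(u).
\end{equation}
Counting the ticks of one server now gives
\[
G(t)+\int_0^tG(u)\,du=t-\frac\lambda n\int_0^t\rho(u)\,du\le(1-\lambda)t+\frac{n+m}{n}\int_0^tG(u)\,du .
\]
By Gronwall's inequality, $G(t)\le(1-\lambda)(n/m)e^{mt/n}$. Then \eqref{eq:spare} gives
\[
P(\Cod{n,m}\le t)\le e^{m(t-t_0)/n},\qquad t_0=\frac nm\log\frac{m}{(n+m)(1-\lambda)} .
\]
Hence $E\Cod{n,m}\ge t_0-E(t_0-\Cod{n,m})^+\ge t_0-n/m$, which is \eqref{eq:lower}.

\emph{The upper bound.} Fix $\mu\in(\lambda,1)$. On the same ticks, run a second system fed by an independent Poisson stream of single jobs at rate $\mu k$, each replicated on $d$ random servers. We use this stream to generate the placements of the batch system.

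On arrival, each batch also joins an auxiliary first-come first-served line, which plays no part in its service. At the head of the line it collects a \emph{partner} for each of its $n$ jobs in turn, and then leaves. The partner is the next stream job whose servers are disjoint from those of the batch's earlier partners. Each job of the batch is placed, from the batch's arrival time, on the servers of its partner. These placements are uniform, independent, and independent of the batch arrival times and the ticks, as the model requires.

The time at the head of the line is a sum of independent exponential variables with rates $\mu k\binom{k-id}{d}/\binom kd$, for $0\le i<n$. The line is thus an M/G/1 queue whose load tends to $\lambda/\mu<1$. By the Pollaczek--Khinchine formula, its mean sojourn time is $O(1/k)$.

The jobs of the batch system form a subsequence of the stream, with the same order and servers, and with earlier arrival times. By \eqref{eq:recursion} for single jobs and Lemma \ref{lem:greedy}(i), each of them reads a word containing the word read by its partner. It therefore finishes no later than its partner. If a batch spends time $Z$ in the line and its partners have completion times $T_1,\dots,T_n$, then for any $u\ge0$ its own completion time is at most
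\[
Z+u+\sum_{i=1}^n(T_i-u)^+ .
\]
As $J\to\infty$, the partners of the first $J$ batches are among the first $(1+o(1))nJ\mu/\lambda$ stream jobs. Taking long-run averages gives
\[
E\Rep{n,d}\le O(1/k)+u+\frac{n\mu}{\lambda}\,E(\Rep{1,d}-u)^+ ,
\]
where $\Rep{1,d}$ is taken at load $\mu$.

By Theorem \ref{thm:main}(a) with $n=1$, the variable $\Rep{1,d}$ is dominated in the increasing convex order by an M/M/1 sojourn time. It is therefore uniformly integrable in $k$, and we may integrate \eqref{eq:known}. Choose $u=(d-1)^{-1}\log(1/(1-\mu))$. The right side of \eqref{eq:known} at $t=u+s$ is at most $e^{-ds}$, so $\lim_kE(\Rep{1,d}-u)^+\le1/d$. Letting $\mu\downarrow\lambda$ proves \eqref{eq:upper}.

\emph{The threshold.} If $n+m\ge nd$, apply Theorem \ref{thm:main}(b). If $1\le m<n(d-1)$, then $n/m>1/(d-1)$, so the bound in \eqref{eq:lower} exceeds that in \eqref{eq:upper} for all $\lambda$ close to $1$. If $m=0$, each queue is M/M/1 and $E\Cod{n,0}\ge1/(1-\lambda)$, with the same conclusion. \qed

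\end{document}
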